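# A Predictor–Corrector Sampling Algorithm for Optimal Stopping and Diagonally Dominant M-Matrix LCPs, with Polynomial Complexity Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear complementarity problem with matrix $M=I-P$ and vector $q$, where $\|q\|_\infty\le1$ and $P$ is a substochastic matrix whose random walk has expected length at most $H$. Given sampling access to the data, any prescribed component of the solution can be estimated to within $\epsilon$, with high probability, in an expected number of operations that is polynomial in $H$ and $1/\epsilon$ and independent of the order of $M$. In particular, optimal stopping has a fully polynomial randomized additive approximation scheme whenever the payoffs lie in $[0,1]$ and the process can be simulated from any given history. No Markov, smoothness or dimension hypothesis is needed. The best earlier bound known to us in this generality has an exponent of order $1/\epsilon$. Our algorithm carries out smoothed Newton steps by random walks, and uses the residuals of these steps as penalty weights. The degree of the polynomial is an absolute constant, but it is large.

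## 1 Introduction

This paper concerns the cost of solving very large instances of the following problem.

**LCP$(q,M)$:** Find $(x,y)\in\mathbb R^n\times\mathbb R^n$ such that

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Throughout, $M=I-P$, where $P\ge0$ has row sums at most one. Every nonsingular, row diagonally dominant M-matrix takes this form after its rows are scaled. The matrix $P$ defines a random walk on the indices, which halts with the probability missing from the current row. We let $H$ bound the expected length of this walk.

Our main example is optimal stopping. Suppose that one observes a process for $T$ periods, may stop once, and receives a payoff $g$ depending on the history observed. Take the histories as indices and put $q=Mg$. Then $g+x$ is the value function, where $x$ solves (1.1). Here $H=T+1$, but $n$ is exponential in $T$ and in the dimension of the process. The matrix can be sampled but not stored, and a single component of the solution is wanted.

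For the linear system $Mx+q=0$, the method of von Neumann and Ulam [13] estimates one component at a cost polynomial in $H$ and $1/\epsilon$, whatever the value of $n$. We prove the same for (1.1). If $\|q\|_\infty\le1$, one component can be found to within $\epsilon$, with probability $1-\delta$, in

$$O\big(H^4(H/\epsilon)^C\log(1/\delta)\big) \tag{1.2}$$

expected operations, where $C$ is an absolute constant and drawing a sample counts as one operation. For optimal stopping with payoffs in $[0,1]$ the bound is

$$O\big(T^4\epsilon^{-C}\log(1/\delta)\big), \tag{1.3}$$

and an $\epsilon$-optimal stopping rule can also be executed at polynomial cost. Our estimates give a value of $C$ in the thousands, so we make no claim of practical efficiency.

We start from the predictor–corrector smoothing method of Burke and Xu [3]. Their analysis uses a neighborhood divided into slices, a sign condition on the residual that Newton steps preserve, and an assumed bound on the inverse Newton matrices over the slices. Each of these has a counterpart here. The sign condition allows us to regard the residual as the rate of a random clock. The bound on the inverses is proved, in a gauge adapted to the problem, and it controls the running time. The smoothing is different: as in Chen and Mangasarian [6] it is a convolution, but the kernel is the distribution of our own sampling error.

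The obstacle to a sampling implementation is nesting. A Newton step can be evaluated by a random walk, but the walk consults the previous iterate at every index that it visits. Hence $k$ steps cost about $H^k$, and even linear convergence does not give a polynomial bound. To avoid this we work with the penalized equation

$$Mz+q=c\,\max\{-z,0\}, \tag{1.4}$$

where $c\ge0$ is a vector of weights and the operations are componentwise. A walk for (1.4) tests the constraint only at rate $c$. We show that the residual left by a smoothed Newton step is itself a good weight vector. It makes (1.4) accurate, and the number of tests that it triggers depends only on the accuracy required relative to the current error. Computing such weights requires more accurate weights, and these are built from older, cheaper iterates, with lags that double. The outcome is that each iteration multiplies the cost by an absolute constant.

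Complexity bounds for smoothing methods were given in terms of condition numbers by Burke and Xu [4]. Dai, Diao, Liu and Zhang [10] obtained a polynomial iteration bound for symmetric cone programs. For M-matrices, Chandrasekaran's method [5] solves at most $n$ linear systems. In the symmetric case Vladu [22] needs $\tilde O(n^{1/3})$ iterations, and Chen, Peng and Wang [7] reach nearly linear time for graph Laplacians. All of these methods read the whole matrix.

Among sampling methods for optimal stopping, regression [19] depends on the quality of a chosen basis, and Rust's method [21] requires regular transition densities. Nested simulation [17] and its multilevel refinement [23] avoid such hypotheses, but their bounds are exponential in the horizon. The closest result to ours is that of Chen and Goldberg [9]. In the same simulation model, they approximate the value in time polynomial in $T$ for each fixed $\epsilon$, with an exponent of order $1/\epsilon$. We know of no earlier bound that is polynomial in both $T$ and $1/\epsilon$. Some restriction on the problem class is necessary. The dependence on $n$ cannot be removed for sparse, well-conditioned positive definite linear systems [1], and exponential dependence on the horizon is unavoidable for general Markov decision problems [17].

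Several known ideas enter the construction. With infinite weights and no noise, our step is a variant of the pathwise dual bound [11, 15, 20], which was iterated in [8] and underlies the expansion in [9]. Equation (1.4) is the classical penalty equation [2], and describes stopping at Poisson times [12]. Clocks are simulated by thinning [18]. Using cheap approximations often and expensive ones rarely is the principle of multilevel Monte Carlo [14] and multilevel Picard methods [16].

Section 2 introduces the neighborhood and the gauge. Section 3 states the algorithm as a recursion on vectors and proves linear convergence. Section 4 implements it by sampling and proves (1.2) and (1.3).

We write $e$ for the vector of ones. Products and inequalities between vectors are componentwise, and $u_\pm=\max\{\pm u,0\}$. The diagonal matrices formed from vectors $d$ and $\lambda$ are $D$ and $\Lambda$. All constants implied by $O(\cdot)$ are absolute.

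## 2 A Neighborhood of the Solution

The following hypothesis is in force throughout.

**Assumption (A):** We have $M=I-P$, with

$$P\ge0,\qquad Pe\le e,\qquad \sum_{t\ge0}P^te\le He,\qquad \|q\|_\infty\le1,$$

where $H\ge1$ is a known integer.

Thus $Me\ge0$. The vector $\omega=\sum_tP^te$ satisfies $e\le\omega\le He$ and $P\omega=\omega-e\le(1-1/H)\omega$. Hence $P$ is a contraction in the norm $\max_i|u_i|/\omega_i$, and $\omega=M^{-1}e$. We first collect some standard consequences.

**Lemma 2.1**

*(i) If $(Mu)_i\le0$ for every $i$ with $u_i>0$, then $u\le0$.*

*(ii) For $d\ge0$, the matrix $M+D$ has a nonnegative inverse, whose entries are nonincreasing in $d$. Moreover, $(M+D)^{-1}d\le e$.*

*(iii) LCP$(q,M)$ has a unique solution $(x^*,y^*)$, and $y^*\le e$. Every $x\ge0$ with $Mx+q\ge0$ satisfies $x\ge x^*$.*

**Proof** (i) The hypothesis gives $u_+\le Pu_+$, so $u_+\le P^tu_+\to0$.

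(ii) If $(M+D)u\le0$, then $u\le0$ by (i). So the inverse exists and is nonnegative. Monotonicity follows from the resolvent identity, and the last claim from $(M+D)e\ge d$.

(iii) The solutions are the fixed points of the contraction $x\mapsto(Px-q)_+$. If $y_i^*>0$, then $x_i^*=0$ and $y_i^*=q_i-(Px^*)_i\le1$. For the last claim apply (i) to $u=x^*-x$, noting that $u_i>0$ forces $y_i^*=0$. □

**Lemma 2.2** *For each $c\ge0$, equation (1.4) has a unique solution $z(c)$, and $z(c)\le x^*$. Put*

$$\operatorname{err}(c)=\|x^*-z(c)\|_\infty .$$

*(i) If $Mu+q\ge cu_-$, then $u\ge z(c)$. If $Mu+q\le cu_-$, then $u\le z(c)$.*

*(ii) For every $\eta>0$, $\operatorname{err}(e/\eta)\le\eta$.*

**Proof** Equation (1.4) says that $z_i=\psi_i((Pz-q)_i)$, where $\psi_i(t)=t$ for $t\ge0$ and $\psi_i(t)=t/(1+c_i)$ for $t<0$. This is again a fixed point equation for a contraction.

Since $t\mapsto t_-$ is nonincreasing, (i) follows by applying Lemma 2.1(i) to $z(c)-u$ and to $u-z(c)$, respectively. The choice $u=x^*$ gives $z(c)\le x^*$.

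For (ii), let $u=x^*-\eta e$, so that $Mu+q\le y^*$. Where $y_i^*>0$ we have $(u_i)_-/\eta=1\ge y_i^*$. Hence $Mu+q\le u_-/\eta$, and (i) applies. □

For $\mu>0$ we define the slice

$$\mathcal N(\mu)=\Big\{x:\ Mx+q\ge0,\ \ 0\le x\le x^*+\tfrac{15}{16}\mu e\Big\}. \tag{2.1}$$

By Lemma 2.1(iii), its points satisfy $0\le x-x^*\le\mu e$. The algorithm never has to test membership in a slice.

For $w\ge0$ we define the gauge

$$[w]_\mu=\inf\big\{\gamma\ge0:\ w\le\gamma y^*/\mu+Mh\ \text{ for some } h \text{ with } 0\le h\le\gamma e\big\}. \tag{2.2}$$

It is subadditive, positively homogeneous and monotone in $w$. It does not increase when $\mu$ decreases. Taking $h=\omega$ shows that $[e]_\mu\le H$.

If $w$ is a rate of work along the random walk, then $[w]_\mu$ measures the work done while the walk accumulates an amount $\mu$ of $y^*$. Part (ii) of the next lemma is our replacement for the bound on inverse Jacobians assumed in [3].

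**Lemma 2.3**

*(i) If $Mu+q\ge0$ and $\|u-x^*\|_\infty\le\mu$, then $[(Mu+q)/\mu]_\mu\le2$.*

*(ii) Let $x\in\mathcal N(\mu)$ and $\lambda=(Mx+q)/\mu$. Then for all $w\ge0$,*

$$(M+\Lambda)^{-1}w\le3[w]_\mu\,e .$$

**Proof** (i) Take $h=e+(u-x^*)/\mu$ and $\gamma=2$ in (2.2), and use $Me\ge0$.

(ii) Let $(\gamma,h)$ be admissible in (2.2), and put $v=(x-x^*)/\mu$. Then $0\le v\le e$ and $y^*/\mu=\lambda-Mv$. The vector $u=\gamma(2e-v)+h$ satisfies $\gamma e\le u\le3\gamma e$. Therefore

$$(M+\Lambda)u\ \ge\ -\gamma Mv+Mh+\gamma\lambda\ =\ \gamma y^*/\mu+Mh\ \ge\ w .$$

Multiplying by $(M+\Lambda)^{-1}\ge0$ proves the claim. □

## 3 A Predictor–Corrector Algorithm

A single operation, the *smoothed Newton step*, produces both the iterates and the weights. Its data are $(x,\mu,m,c,G)$, where $m$ and $G$ are positive integers and $c\ge0$. Write

$$\lambda=\frac{Mx+q}{\mu},\qquad \eta=\frac{\mu}{m},\qquad \beta=\frac1{3mG}.$$

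We call the data *admissible* if

$$x\in\mathcal N(\mu),\qquad m\ge128,\qquad \operatorname{err}(c)\le\eta,\qquad [c]_\mu\le G. \tag{3.1}$$

For $l=1,\dots,m$, let $s^l\in[0,1]^n$ be a smoothed indicator of the set $\{i:x_i\le l\eta\}$, in the sense that

$$s_i^l\le\beta\ \text{ if } x_i\ge(l+1)\eta,\qquad s_i^l\ge1-\beta\ \text{ if } x_i\le(l-1)\eta. \tag{3.2}$$

The results of this section hold for every such choice. Solve the systems

$$\big(M+\Lambda+\operatorname{diag}(cs^l)\big)f^l=\lambda,\qquad l=1,\dots,m, \tag{3.3}$$

and return

$$\bar x=x-\eta\sum_{l=1}^mf^l,\qquad \bar y=M\bar x+q. \tag{3.4}$$

The matrix in (3.3) is a smoothed Jacobian of (1.4), with the kink moved to $l\eta$ and with $\Lambda$ added as a regularization.

**The Algorithm**

**Step 0:** (Initialization) Choose $\mu_0\ge1$ and $x^0\in\mathcal N(\mu_0)$. Set $k=0$.

**Step 1:** (The Weights) For each integer $p\ge7$, define $c^{k,p}$ as follows. Put $m=2^{p+4}$ and

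$$(c,G)=\begin{cases}(me/\mu_0,\ mH)&\text{if }k=0,\\[2pt] (c^{j,2p},\ 2^{4p+9}),\quad j=\max\{0,k-p\},&\text{if }k\ge1.\end{cases} \tag{3.5}$$

Take the smoothed Newton step with data $(x^k,\mu_k,m,c,G)$, and set $c^{k,p}=m^2\bar y/\mu_k$.

**Step 2:** (The Predictor Step) Take the smoothed Newton step with data $(x^k,\mu_k,128,c^{k,7},2^{23})$, obtaining $\bar x$.

**Step 3:** (The Corrector Step) Set

$$x^{k+1}=\bar x+\tfrac3{128}\mu_ke,\qquad \mu_{k+1}=\tfrac78\mu_k. \tag{3.6}$$

Increase $k$ by one and go to Step 1.

**Remarks**

1. One may always start from $x^0=M^{-1}e$ and $\mu_0=2H$, since then $Mx^0+q=e+q\ge0$. If $q=Mg$ with $0\le g\le e$, one may start from $x^0=e-g$ and $\mu_0=2$, since then $Mx^0+q=Me\ge0$.

2. Only $O(k^2)$ of the weights enter the definition of $x^k$. None of these vectors will ever be stored.

3. The predicted point $\bar x$ can have negative components. The corrector returns it to the neighborhood.

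We now examine a step with admissible data. By Lemma 2.1(ii), $0\le f^l\le e$. Substituting (3.3) into (3.4) gives

$$\bar y=\eta\sum_{l=1}^m(\lambda+cs^l)f^l\ \ge\ 0. \tag{3.7}$$

Thus the step preserves the sign of the residual. Its other properties rest on the following comparison.

**Lemma 3.1** *Let the data be admissible, and let $R\ge\mu$ and $\xi\ge0$. Suppose that $z$ satisfies $x-z\le Re$ and $r:=Mz+q\ge0$, and that*

$$r_i\ge2R\bar y_i/\eta\quad\text{whenever } z_i<-\xi .$$

*Then, for $l=1,\dots,m$,*

$$x-z\le\big((l+1)\eta+\xi+2R/m\big)e+2Rf^l .$$

**Proof** Put $h=\beta(M+\Lambda)^{-1}c$. By Lemma 2.3(ii), $0\le h\le e/m$. The vector $\varphi=f^l+h\ge0$ satisfies

$$M\varphi=\lambda(e-\varphi)-c(s^lf^l-\beta e).$$

It suffices to show that

$$u:=x-z-\big((l+1)\eta+\xi\big)e-2R\varphi\le0 .$$

Suppose $u_i>0$. Since $x_i-z_i\le R$, we have $\varphi_i<1/2$, and so $\mu\lambda_i\le2R\lambda_i(1-\varphi_i)$. Using $M(x-z)=\mu\lambda-r$ and $Me\ge0$, we obtain

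$$(Mu)_i\le-r_i+2Rc_i(s_i^lf_i^l-\beta).$$

If $x_i\ge(l+1)\eta$, the right side is nonpositive by (3.2). Otherwise $u_i>0$ implies $z_i<-\xi$. Then the hypothesis and (3.7) give $r_i\ge2Rc_is_i^lf_i^l$, and the right side is again nonpositive. Lemma 2.1(i) now yields $u\le0$. □

**Lemma 3.2** *For admissible data, $\bar x+3\eta e\in\mathcal N(\tfrac78\mu)$.*

**Proof** We first bound $\bar x$ from below. By (3.2) and $x_i\ge0$,

$$\eta\sum_l(1-s_i^l)\le\eta\lceil x_i/\eta\rceil+\beta\mu\le x_i+2\eta .$$

Since $s^lf^l\ge f^l-(e-s^l)$, equation (3.7) gives

$$\bar y\ge c\big((x-\bar x)-x-2\eta e\big)=-c(\bar x+2\eta e).$$

Also $\bar y\ge0$. Hence $u=\bar x+2\eta e$ satisfies $Mu+q\ge\bar y\ge cu_-$. By Lemma 2.2(i), $u\ge z(c)\ge x^*-\eta e$, that is,

$$\bar x+3\eta e\ge x^*\ge0 .$$

For the upper bound, fix $i$ and put $v=x_i-x_i^*\in[0,\mu]$. Lemma 3.1 with $z=x^*$, $R=\mu$ and $\xi=0$ gives

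$$f_i^l\ge\frac{(v-(l+3)\eta)_+}{2\mu}.$$

With $t=(v-4\eta)_+\in[0,\mu]$, it follows that

$$\eta\sum_lf_i^l\ge\frac1{2\mu}\int_\eta^{\mu+\eta}(v-3\eta-\theta)_+\,d\theta=\frac{t^2}{4\mu}.$$

Consequently,

$$\bar x_i+3\eta-x_i^*\le7\eta+t-\frac{t^2}{4\mu}\le7\eta+\frac34\mu\le\frac{103}{128}\mu<\frac{15}{16}\cdot\frac78\mu .$$

Finally, the residual at $\bar x+3\eta e$ is $\bar y+3\eta Me\ge0$. □

The next lemma is the key to the complexity bound. It turns an accurate weight vector, however large its gauge, into one that is nearly as accurate and whose gauge is bounded in terms of $m$ alone.

**Lemma 3.3** *For admissible data, the vector $\bar c=m^2\bar y/\mu$ satisfies*

$$\operatorname{err}(\bar c)\le16\eta,\qquad [\bar c]_\mu\le2m^2 .$$

**Proof** Since $x-\mu e\le\bar x\le x$, we have $\|\bar x-x^*\|_\infty\le\mu$. The second bound therefore follows from Lemma 2.3(i).

For the first bound, write $z=z(\bar c)$, $z'=z(c)$, $\rho=\operatorname{err}(\bar c)$ and $R=\mu+\rho$. Then $x-z\le Re$ and $Mz+q=\bar cz_-\ge0$. If $z_i<-2R/m$, then $\bar c_i(z_i)_-\ge2R\bar y_i/\eta$. So Lemma 3.1 applies with $\xi=2R/m$, and gives

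$$x-z\le\big((l+1)\eta+4R/m\big)e+2Rf^l,\qquad l=1,\dots,m. \tag{3.8}$$

We claim that $u:=z'-z-(11R/m)e\le0$. Suppose $u_i>0$. We have

$$(Mu)_i\le c_i(z_i')_--\bar c_i(z_i)_- , \tag{3.9}$$

which is nonpositive if $z_i'\ge0$.

Assume then that $z_i'<0$. Since $\operatorname{err}(c)\le\eta$, this gives $x_i^*<\eta$, and hence

$$x_i<\tfrac{15}{16}\mu+\eta\le\mu-2\eta .$$

The index $l=\lceil x_i/\eta\rceil+1$ is therefore at most $m$. It satisfies $x_i\le(l-1)\eta$ and $(l+1)\eta\le x_i+3\eta$. From $u_i>0$, $z'_i<0$ and (3.8),

$$\frac{11R}m<-z_i\le3\eta+\frac{4R}m+2Rf_i^l\le\frac{7R}m+2Rf_i^l .$$

Thus $f_i^l>2/m$. Also $s_i^l\ge1/2$ by (3.2). Equation (3.7) now gives

$$\bar c_i\ge m\,c_is_i^lf_i^l\ge c_i .$$

Since $z_i<z_i'$, the right side of (3.9) is nonpositive in this case too. The claim follows from Lemma 2.1(i).

The claim implies

$$\rho\le\eta+\frac{11(\mu+\rho)}m=12\eta+\frac{11\rho}m .$$

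As $m\ge128$, we conclude that $\rho\le16\eta$. □

**Theorem 3.4** (Global Linear Convergence) *Under Assumption (A), every step of the algorithm has admissible data. For all $k\ge0$ and $p\ge7$,*

$$x^k\in\mathcal N(\mu_k),\qquad \operatorname{err}(c^{k,p})\le2^{-p}\mu_k,\qquad [c^{k,p}]_{\mu_k}\le2^{2p+9}. \tag{3.10}$$

*In particular, $\|x^k-x^*\|_\infty\le(7/8)^k\mu_0$.*

**Proof** We use induction on $k$. Assume that $x^k\in\mathcal N(\mu_k)$ and that (3.10) holds at all earlier indices. Consider Step 1, where $\eta=2^{-p-4}\mu_k$.

If $k=0$, then $c=e/\eta$. Lemma 2.2(ii) gives $\operatorname{err}(c)\le\eta$, and $[c]_{\mu_0}\le mH/\mu_0\le G$.

If $k\ge1$, then $1\le k-j\le p$, so

$$\operatorname{err}(c^{j,2p})\le2^{-2p}(8/7)^p\mu_k=(4/7)^p\,2^{-p}\mu_k\le\eta .$$

Also $[c^{j,2p}]_{\mu_k}\le[c^{j,2p}]_{\mu_j}\le2^{4p+9}$.

In both cases the data are admissible, and Lemma 3.3 gives the two bounds on $c^{k,p}$. For $p=7$ these bounds show that the data in Step 2 are admissible. Lemma 3.2 then gives $x^{k+1}\in\mathcal N(\mu_{k+1})$. □

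## 4 Complexity

We now specify how the data are given.

**Assumption (S):** For any index $i$, one can

- *draw a transition*, which returns $j$ with probability $P_{ij}$ and returns "halt" with probability $(Me)_i$;
- toss a coin with success probability $(1+q_i)/2$.

Each of these counts as one operation. So does an arithmetic operation, a comparison, copying an index, or drawing a uniform random number. Every call to a procedure uses fresh randomness.

Vectors will be represented by procedures of two kinds.

An *estimator* of $x$ at scale $\mu$ returns, on input $i$, a random number with mean $x_i$ and variance at most $\mu^2$.

A *clock* for a vector $a\ge0$ consists of a number $B>0$, its *rate*, and a procedure that on input $i$ *rings* with probability $a_i/B$. If this procedure takes $t_i\ge1$ expected operations, we call the vector $Bt$ the *load* of the clock.

Multiplying the rate by $\alpha>0$ gives a clock for $\alpha a$, with $\alpha$ times the load. Two clocks are added by adding their rates and consulting one of them, chosen with probability proportional to its rate. The load of the sum is at most a constant times the sum of the loads.

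We say that a weight vector *has cost at most $A$ at scale $\mu$* if it has a clock whose load $w$ satisfies $[w]_\mu\le A$. This remains true at all smaller scales. A point $x$ has cost at most $A$ at scale $\mu$ if $(Mx+q)/\mu$ has such a clock, and $x$ has an estimator at scale $\mu$ that takes at most $A$ expected operations on every input.

**Proposition 4.1** *Let $(x,\mu,m,c,G)$ be admissible. Suppose that $x$ and $c$ have cost at most $A$ at scale $\mu$, where $A\ge H$. Then the vectors $s^l$ can be chosen to satisfy (3.2) in such a way that:*

*(i) for each $i$ and $l$, a coin with success probability $f_i^l$ can be tossed in $O(m^3G^2A)$ expected operations;*

*(ii) the vector $\bar y/\mu$ has cost $O(m^3G^3A)$ at scale $\mu$.*

**Proof** Let $\hat x_i$ be the average of $3m^3G$ runs of the estimator. One draw of $\hat x_i$ takes at most $X=O(m^3GA)$ expected operations. By Chebyshev's inequality, $\Pr(|\hat x_i-x_i|\ge\eta)\le\beta$. Hence the deterministic vectors

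$$s_i^l=\Pr(\hat x_i\le l\eta)$$

satisfy (3.2).

Let $B_\lambda,B_c$ be the rates of the clocks for $\lambda$ and $c$, and let $w_\lambda,w_c$ be their loads.

(i) Start at $i$ and repeat the following round. Choose one of three actions, with probabilities proportional to $1$, $B_\lambda$ and $B_c$, and perform it at the current index $j$.

1. Draw a transition. Return 0 if it halts, and otherwise move to the new index.
2. Consult the clock for $\lambda$. Return 1 if it rings.
3. Consult the clock for $c$. If it rings, draw $\hat x_j$, and return 0 if $\hat x_j\le l\eta$.

By Assumption (A), this terminates with probability one. Put $B=1+B_\lambda+B_c$, and let $J$ be the matrix in (3.3). The transition matrix from one round to the next is $I-J/B$. So the expected number of rounds played at $j$ is $B(J^{-1})_{ij}$. Each of them returns 1 with probability $\lambda_j/B$. The probability of returning 1 is therefore $(J^{-1}\lambda)_i=f_i^l$.

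A round at $j$ takes $O(w_j/B)$ expected operations, where

$$w=e+w_\lambda+w_c+Xc .$$

The randomness used in a round is independent of whether, and where, that round is played. By Lemmas 2.1(ii) and 2.3(ii), the expected total is at most a constant times

$$(J^{-1}w)_i\le\big((M+\Lambda)^{-1}w\big)_i\le3[w]_\mu\le3(H+2A+XG).$$

This proves (i). Denote the resulting bound by $F=O(m^3G^2A)$.

(ii) Use the rate $B_\lambda+B_c$. On input $i$, choose $l$ uniformly from $\{1,\dots,m\}$, and consult one of the two clocks, chosen with probability proportional to its rate. Proceed only if it rings and, in the case of the clock for $c$, a fresh $\hat x_i$ is at most $l\eta$. Then toss the coin from (i), and ring if it succeeds.

The probability of ringing is

$$\frac1{B_\lambda+B_c}\cdot\frac1m\sum_l(\lambda_i+c_is_i^l)f_i^l .$$

By (3.7), this is a clock for $\bar y/\mu$. Its load is at most a constant times

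$$w_\lambda+w_c+Xc+F(\lambda+c).$$

Since $[\lambda]_\mu\le2$ and $[c]_\mu\le G$, the gauge of the load is $O(m^3G^3A)$. □

These procedures are exact: they represent the deterministic vectors of Section 3, for one particular choice of the $s^l$. There is thus no accumulated bias or failure probability to account for.

**Theorem 4.2** (Polynomial Complexity) *There is an absolute constant $C$ with the following property. Suppose that Assumptions (A) and (S) hold. Given an index $i$ and $\epsilon,\delta\in(0,\tfrac12]$, one can compute a number that lies within $\epsilon$ of $x_i^*$ with probability at least $1-\delta$, in*

$$O\big(H^4(H/\epsilon)^C\log(1/\delta)\big)$$

*expected operations. If $q=Mg$, where $0\le g\le e$ and each $g_j$ can be read in one operation, the bound improves to*

$$O\big(H^4\epsilon^{-C}\log(1/\delta)\big).$$

**Proof** *The initial point.* We use the starting points of Remark 1 in Section 3.

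In the general case, $x^0=M^{-1}e$ and $\mu_0=2H$. Estimate $x_i^0$ by the number $\tau$ of transitions drawn, starting from $i$, up to and including the halt. Its mean is $\omega_i=x_i^0$. The inequality $\tau^2\le2\sum_{t=0}^{\tau-1}(\tau-t)$ and the Markov property give $\mathbb E\tau^2\le2H^2\le\mu_0^2$. The coin in (S), with rate $1/H$, is a clock for $(e+q)/\mu_0$.

In the second case, $x^0=e-g$ is read exactly and $\mu_0=2$. A clock for $Me$ has rate 1 and rings when a transition halts. Its load is $O(1)e$, which has gauge $O(H)$ at every scale.

In both cases, $x^0$ has cost at most $a_0H$ at scale $\mu_0$, for an absolute constant $a_0\ge1$.

*The recurrences.* We construct bounds $A_k\ge H$ and $W_{k,p}$ for the costs of $x^k$ and $c^{k,p}$ at scale $\mu_k$, starting from $A_0=a_0H$.

In Step 1, the clock of Proposition 4.1(ii) is multiplied by $m^2$, where $m=2^{p+4}$. For $k=0$, the constant weight has cost $O(mH)$ and $G=mH$, so the result has cost $O(m^9H^4)$. For $k\ge1$, we have $m^5G^3=2^{17p+47}$. Hence there is an absolute constant $b>0$ such that, for all $p\ge7$, we may take

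$$W_{0,p}=2^{bp}H^4,\qquad W_{k,p}=2^{bp}\max\{A_k,\,W_{j,2p}\}\quad(k\ge1), \tag{4.1}$$

where $j=\max\{0,k-p\}$.

In Steps 2 and 3, $m$ and $G$ are absolute constants. The new residual satisfies

$$\frac{Mx^{k+1}+q}{\mu_{k+1}}=\frac87\Big(\frac{\bar y}{\mu_k}+\frac3{128}Me\Big),$$

so a clock for it is obtained by scaling and adding clocks.

To estimate $x_i^{k+1}$, run the estimator of $x_i^k$ and add $3\mu_k/128$. Then choose $l$ uniformly and subtract $\mu_k$ times the outcome of the coin for $f_i^l$. The result has mean $x_i^{k+1}$ and variance at most $\frac54\mu_k^2$. The average of two such results has variance at most $\frac58\mu_k^2\le\mu_{k+1}^2$.

By Proposition 4.1, we may therefore take

$$A_{k+1}=a\max\{A_k,\,W_{k,7}\} \tag{4.2}$$

for an absolute constant $a\ge1$.

*Solution of the recurrences.* Put $A=a_0H^4$ and $K=2^{21b}a$. We claim that

$$A_k\le K^kA,\qquad W_{k,p}\le2^{3bp}K^kA\qquad(k\ge0,\ p\ge7). \tag{4.3}$$

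This is clear for $k=0$. Let $k\ge1$, and assume (4.3) at all earlier indices. The bound on $A_k$ follows from (4.2).

If $k\le p$, then $j=0$, and (4.1) gives

$$W_{k,p}\le2^{bp}\max\{K^k,\,2^{2bp}\}A\le2^{3bp}K^kA .$$

If $k>p$, then $j=k-p$. Since $K\ge2^{6b}$,

$$W_{k,p}\le2^{bp}\max\{K^k,\,2^{6bp}K^{k-p}\}A=2^{bp}K^kA .$$

This proves (4.3).

*The output.* Let $k$ be the least index with $\mu_k\le\epsilon/3$, and put $C=\log K/\log(8/7)$. Then

$$K^k\le K(3\mu_0/\epsilon)^C .$$

The rates of the $O(k^2)$ clocks that are needed do not depend on the input index, and they are computed beforehand in $O(k^2)$ operations.

By Theorem 3.4, $|x_i^k-x_i^*|\le\mu_k$. By Chebyshev's inequality, one run of the estimator lies within $2\mu_k$ of $x_i^k$, and hence within $\epsilon$ of $x_i^*$, with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ runs does so with probability at least $1-\delta$. Each run takes at most $K^kA$ expected operations. Substituting $\mu_0=2H$ and $\mu_0=2$ gives the two bounds. □

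We finish with the application to optimal stopping.

**Theorem 4.3** (Optimal Stopping) *Let $S_0,\dots,S_T$, with $T\ge1$, be a stochastic process with finitely many possible values and with $S_0$ given. Let $g_t=g_t(S_0,\dots,S_t)\in[0,1]$, and put*

$$V=\max_\tau\mathbb E\,g_\tau ,$$

*the maximum being over stopping times $\tau\le T$. Suppose that, for any history, one operation suffices to evaluate the payoff or to draw the next value from its conditional distribution. Let $\epsilon,\delta\in(0,\tfrac12]$, and let $C$ be the constant of Theorem 4.2.*

*(i) The value $V$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, in $O(T^4\epsilon^{-C}\log(1/\delta))$ expected operations.*

*(ii) There is a randomized stopping rule $\tau$ with $\mathbb E\,g_\tau\ge V-\epsilon$ that can be executed in $O(T^5\epsilon^{-C}\log(T/\epsilon))$ expected operations.*

**Proof** Index the vectors by the histories of positive probability. Let $P$ describe the extension of a history by one period, with zero rows at time $T$. Put $q=Mg$ and $H=T+1$. Then Assumption (A) holds. So does (S): if $j$ is drawn from row $i$, and the payoff after a halt is taken to be zero, then $g_i-g_j\in[-1,1]$ has mean $q_i$.

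The value function $u$ satisfies $u=\max\{g,Pu\}$. Hence $u-g$ solves LCP$(q,M)$, and $u=g+x^*$. Part (i) now follows from Theorem 4.2.

For (ii), estimate $x^*$ at each history reached, with accuracy $\epsilon/4$ and failure probability $\epsilon/(2H)$. Let $\tau$ be the first time at which the estimate is at most $\epsilon/4$, or $T$ if there is none. The bound on the cost follows from Theorem 4.2.

Let $\tau^*\le T$ be the first time at which $x^*=0$, and put $\sigma=\min\{\tau,\tau^*\}$. Before $\tau^*$ we have $u=Pu$. Since the random draws of the rule are independent of the observed process, $\mathbb E\,u_\sigma=V$.

With probability at least $1-\epsilon/2$, all the estimates are accurate. In that event $\tau=\sigma$ and $g_\tau\ge u_\sigma-\epsilon/2$. In every event $g_\tau\ge u_\sigma-1$. Taking expectations gives $\mathbb E\,g_\tau\ge V-\epsilon$. □

The bounds do not involve the number of values taken by the process. Its dimension enters only through the cost of one simulation step and one payoff evaluation.

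The argument depends on the residual having a single sign. It therefore does not cover two-sided bounds on $x$, or diagonally dominant matrices with positive off-diagonal entries. We leave these cases open, together with the best value of $C$.
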